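# How Much of a Pretrained Reward Must Be Fine-Tuned? Minimax Rates for Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) can be warm-started by pretraining a policy and a reward on demonstrations, after which the entire reward is fine-tuned in the environment. We ask how much of this fine-tuning is needed, and answer the question for tabular MDPs with $S$ states, $A$ actions, horizon $H$ and $N$ demonstrations. If fine-tuning may set $B$ bits of the reward, errors compound over $H_B=SH/(S+B)$ steps. Precisely, the minimax imitation gap under the worst bounded reward is

$$\widetilde\Theta\Big(\min\Big\{H,\ H\sqrt{SA/N}+SH\cdot H_B/N\Big\}\Big).$$

In particular, reinforcement learning on a frozen pretrained reward is no better than behavioral cloning in the worst case, however the reward is constructed and even when the expert is soft-optimal. The rate is attained by keeping the cloned log-likelihood as the reward and fine-tuning only a state bonus at evenly spaced time steps. This algorithm also improves the convergence guarantee of policy-reward co-pretraining: it needs no concentrability coefficient, and its optimization error is smaller by a factor of at least $\sqrt{AH}$, up to logarithms.

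## 1 Introduction

Imitation learning (IL) seeks a good policy from expert demonstrations, without reward feedback. Behavioral cloning (BC) fits the expert's actions offline, and its errors can compound quadratically in the horizon (Ross and Bagnell, 2010; Rajaraman et al., 2020). Adversarial imitation learning (AIL) reduces this effect by repeatedly updating a reward and a policy in the environment (Ho and Ermon, 2016). These updates are expensive.

One way to lower the cost is to learn the reward offline as well. Xu et al. (2026) observe that, for a soft-optimal expert, $\log\pi^{\mathrm E}$ is a shaping of the true reward. Their algorithm CoPT-AIL therefore starts from the policy $\pi^{\mathrm{BC}}$ and the reward $\log\pi^{\mathrm{BC}}$. They argue that this reward largely escapes compounding errors, because it is only evaluated and never rolled out. Nevertheless, CoPT-AIL goes on to retrain every entry of the reward. Other methods never retrain it at all (Wang et al., 2019; Brantley et al., 2020; Ciosek, 2022).

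This raises a question that, to our knowledge, has not been studied: *how much of a pretrained reward must be fine-tuned?* We answer it in three steps.

- **A lower bound.** Every method that fine-tunes $B$ bits of its reward has imitation gap $\Omega(\min\{H,SH\cdot H_B/N\})$, once $H_B$ exceeds a constant (Theorem 1). This holds for arbitrary pretraining, exact reinforcement learning (RL), and soft-optimal experts. Frozen rewards thus inherit the full compounding error of BC.

- **An algorithm.** CheckFT-AIL freezes the cloned policy at frequently demonstrated states and corrects $\log\pi^{\mathrm{BC}}$ only at sparse *checkpoints* (Theorem 2). Its analysis uses a horizon-free variance bound for cloned occupancies and a regret bound that charges only the unfrozen states.

- **The minimax rate.** The bounds match up to logarithms for every $B$ under the worst-reward gap that AIL optimizes. They also match under the true reward for budgets up to order $S\sqrt H$ (Theorem 3). This quantifies the benefit of pretraining. With it, about $SH\sqrt{S/(AN)}$ bits achieve the rate of full fine-tuning. Without it, any nontrivial guarantee needs $\Omega(SH)$ bits.

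## 2 Preliminaries

**Markov Decision Process.** An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, initial distribution $\rho$, transitions $P_h$ and rewards $r^\star_h(s,a)\in[0,1]$. We write $S=|\mathcal S|$ and $A=|\mathcal A|\ge2$. For a policy $\pi$, the laws of $s_h$ and $(s_h,a_h)$ are $\mu_h^\pi$ and $d_h^\pi$. Its value under a reward $r$ is $V^\pi_r=\sum_h\langle d^\pi_h,r_h\rangle$, and $V^\pi=V^\pi_{r^\star}$. A *mixture* draws one policy at the start of each episode. The notations $\widetilde O$ and $\widetilde\Theta$ hide logarithms of $A,H,N$, while $\gtrsim$ hides absolute constants.

**Imitation Learning.** The dataset $\mathcal D$ contains $N$ independent trajectories of a Markov expert $\pi^{\mathrm E}$. The expert is *soft-optimal* if $\pi^{\mathrm E}_h(a|s)\propto\exp Q^{\mathrm{soft}}_h(s,a)$, where

$$Q^{\mathrm{soft}}_h=r^\star_h+P_hV^{\mathrm{soft}}_{h+1},\qquad V^{\mathrm{soft}}_h(s)=\log\sum_a\exp Q^{\mathrm{soft}}_h(s,a),\qquad V^{\mathrm{soft}}_{H+1}=0 .$$

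Our lower bounds hold for soft-optimal experts. Our upper bounds hold for all Markov experts.

The *imitation gap* is $V^{\pi^{\mathrm E}}-V^\pi$. It is at most the *uniform gap*

$$\mathrm{Gap}(\pi)=\max_{r:\ r_h(s,a)\in[0,1]}\big(V_r^{\pi^{\mathrm E}}-V^\pi_r\big)=\sum_{h=1}^H\mathrm{TV}\big(d_h^{\pi^{\mathrm E}},d_h^\pi\big).$$

**Behavioral Cloning.** Tabular BC plays the empirical action distribution at each demonstrated state. Its expected imitation gap is $\widetilde O(SH^2/N)$, which is optimal without access to the environment (Rajaraman et al., 2020).

**Adversarial Imitation Learning.** AIL minimizes an empirical version of the uniform gap. For a soft-optimal expert, Xu et al. (2026) prove that $K$ iterations of CoPT-AIL give, with high probability, an imitation gap of

$$\widetilde O\bigg(\frac{C\,SAH^2}{KN}+H\sqrt{\frac{SA}N}+\sqrt{\frac{SAH^4}{KN}}\bigg),\qquad C=\max_{h,s}\frac{\mu_h^{\pi^{\mathrm{BC}}}(s)}{\mu_h^{\pi^{\mathrm E}}(s)}. \tag{1}$$

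Their analysis lets the online stage compute expectations under the dynamics exactly. We use the same access model.

## 3 The Necessity of Reward Fine-Tuning in Adversarial Imitation Learning

We first formalize methods whose policy is obtained by RL on a learned reward.

An *objective* is a pair $o=(r,\Omega)$. The reward $r_h(s,a,s')$ is an arbitrary real function. Each regularizer $\Omega_{h,s}:\Delta(\mathcal A)\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and finite somewhere. RL on $o$ sets $W_{H+1}=0$ and computes

$$Q_h(s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}\big[r_h(s,a,s')+W_{h+1}(s')\big],\qquad W_h(s)=\max_{p\in\Delta(\mathcal A)}\ \langle p,Q_h(s,\cdot)\rangle-\Omega_{h,s}(p).$$

It returns the policy $\pi[o]$ that plays the lexicographically first maximizer at each $(h,s)$. Standard RL, entropy-regularized RL, KL penalties toward a pretrained policy, and per-state constraints are all special cases.

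**Definition 1 ($B$-bit learner).** A $B$-bit learner has two stages.

1. *Pretraining* uses $\mathcal D$ and independent randomness, but not the dynamics, to produce a list of at most $2^B$ objectives.
2. *Fine-tuning* uses $\mathcal D$ and the dynamics to output a mixture $\bar\pi$ of the policies $\pi[o]$, for $o$ in the list.

Any reward model with $J$ trainable parameters of $b$ bits each fits this definition with $B=Jb$, whatever its architecture or number of frozen parameters. The case $B=0$ is a frozen reward. Even then, the policy is trained to optimality in the true environment. Define the *compounding horizon*

$$H_B=\frac{SH}{S+B}.$$

**Theorem 1.** *There is an absolute constant $C_0\ge1$ such that the following holds whenever $S\ge6$ and $H_B\ge C_0$. For every $B$-bit learner there is an MDP with a soft-optimal expert on which*

$$\mathbb E\big[V^{\pi^{\mathrm E}}-V^{\bar\pi}\big]\ \gtrsim\ \min\Big\{H,\ \frac{SH\cdot H_B}{N}\Big\}.$$

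*This remains true if fine-tuning is told $r^\star$ and $\pi^{\mathrm E}$. It also holds for deterministic optimal experts.*

The proof is in Appendix A.1. For $B\le S$ the bound is $\min\{H,SH^2/N\}$, the rate of BC. This does not follow from the offline lower bound of Rajaraman et al. (2020). In their instance, mistakes lead to a state that the expert never visits, and a frozen penalty on that state solves the problem.

In our instance, rare states feed two long tracks, and the demonstrations visit both about equally often. The expert enters one track by choice and the other only when nothing better is available. Which is which is revealed by the actions the expert almost never takes, so pretraining cannot tell. RL sees those actions, but it ranks the tracks as the reward dictates. Each pair of tracks therefore costs about one bit of fine-tuning, and an MDP has room for order $SH/\ell$ pairs of length $\ell$.

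The obstruction is not an artifact of finite precision.

**Proposition 1.** *Replace the list in Definition 1 by the family $\{(r^0+\sum_{j\le J}\theta_j\phi^j,\ \Omega):\theta\in\mathbb R^J\}$, where $r^0$, $\Omega$ and the state features $\phi^j_h(s)$ are pretrained. Then Theorem 1 holds with $J$ in place of $B$ and different constants.*

The next proposition gives two reference points: unlimited fine-tuning, and no pretraining.

**Proposition 2.** *Each of the following holds on some MDP with a soft-optimal expert.*

*(a) Any learner, even one that knows the dynamics, has $\mathbb E\,\mathrm{Gap}(\bar\pi)\gtrsim H\min\{1,\sqrt{SA/N}\}$.*

*(b) Any $B$-bit learner with $B\le SH/256$ whose list does not depend on $\mathcal D$ has $\mathbb E[V^{\pi^{\mathrm E}}-V^{\bar\pi}]\ge H/24$, for every $N$.*

Theorem 1 also suggests how to spend a limited budget: about $S$ bits once every $H_B$ steps. The next section follows this suggestion.

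## 4 Checkpoint Fine-Tuning for Adversarial Imitation Learning

### 4.1 Method

**Pretraining.** Let $N\ge2$. Take disjoint subsets $\mathcal D_0,\mathcal D_1$ of $n=\lfloor N/2\rfloor$ trajectories each, with state counts $n_h^0(s)$ and $n_h^1(s)$. Define the *frozen set*

$$F=\{(h,s):n^0_h(s)\ge\tau\},\qquad \tau=\lceil\log_{3/2}(128Hn)\rceil .$$

Let $\pi^{\mathrm{BC}}_h(\cdot|s)$ be the empirical action distribution in $\mathcal D_1$ if $(h,s)\in F$ and $n^1_h(s)\ge1$, and uniform otherwise. Let $\Pi_F$ be the set of Markov policies that equal $\pi^{\mathrm{BC}}$ on $F$.

**Checkpoints.** For a spacing $L\in[H]$, the checkpoints are $T=\{1+L,1+2L,\dots\}\cap[H]$. There are $m=\lfloor (H-1)/L\rfloor$ of them. Write $u(\pi)=\sum_{(h,s)\notin F}\mu^\pi_h(s)$ for the expected number of unfrozen steps. Within $\Pi_F$, matching state distributions at the checkpoints controls the whole occupancy.

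**Proposition 3.** *For all $\pi,\pi'\in\Pi_F$,*

$$\sum_{h=1}^H\mathrm{TV}(d_h^{\pi},d_h^{\pi'})\le L\sum_{t\in T}\mathrm{TV}(\mu_t^\pi,\mu_t^{\pi'})+L\,u(\pi').$$

**Targets.** Give each trajectory a flag $f_h$, equal to $1$ if $(h',s_{h'})\notin F$ for some $h'<h$ and to $0$ otherwise. Following the replay estimator of Rajaraman et al. (2020), set

$$y_t(s)=\mathbb P^{\pi^{\mathrm{BC}}}(s_t=s,f_t=0)+\hat\nu_t(s),$$

where $\hat\nu_t(s)$ is the fraction of trajectories in $\mathcal D_1$ with $s_t=s$ and $f_t=1$.

**Fine-tuning.** The reward is $\log\pi^{\mathrm{BC}}_h(a|s)+\theta_h(s)$, with $\theta_h=0$ for $h\notin T$. Entropy-regularized RL on this reward within $\Pi_F$ maximizes

$$U_\theta(\pi)=\langle\mu^\pi,\theta\rangle-R(\pi),\qquad R(\pi)=\mathbb E^\pi\sum_h\mathrm{KL}\big(\pi_h(\cdot|s_h)\,\|\,\pi^{\mathrm{BC}}_h(\cdot|s_h)\big),$$

where $\langle\mu^\pi,\theta\rangle=\sum_{t\in T}\langle\mu_t^\pi,\theta_t\rangle$. This is an objective in the sense of Section 3. Its reward is $\theta$, and its regularizer is the KL penalty off $F$ and the constraint $p=\pi_h^{\mathrm{BC}}(\cdot|s)$ on $F$. We call its solution $\pi_\theta$.

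> **Algorithm 1: AIL with Checkpoint Fine-Tuning (CheckFT-AIL)**
>
> **Input:** demonstrations $\mathcal D$, spacing $L$, iteration count $K$, step size $\eta$.
>
> 1. Pretrain $F$ and $\pi^{\mathrm{BC}}$, and set $\theta^1=0$.
> 2. Compute the targets $y_t$ for $t\in T$.
> 3. For $k=1,\dots,K$:
>    - Update the policy: $\pi^k=\pi_{\theta^k}$.
>    - Mark under-visited states: $g^k_t(s)=\mathbb 1\{y_t(s)>\mu_t^{\pi^k}(s)\}$ for $t\in T$.
>    - Update the reward: $\theta^{k+1}=\theta^k+\eta g^k$.
>
> **Output:** the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$.

The algorithm fine-tunes $Sm$ parameters. In the policies it outputs, each parameter lies in $\{0,\eta,\dots,(K-1)\eta\}$. It is therefore a $B$-bit learner with $B=Sm\log_2K$. It also has the form in Proposition 1, with $J=Sm$.

### 4.2 Theoretical Analysis

**Theorem 2.** *Let $\bar u=SH\tau/n$ and $\bar e=\min\{1,\bar u\}$. If $m\ge1$, take $\eta=m^{-1}\sqrt{8\bar u\log A/(\bar eK)}$. For every MDP and every Markov expert, Algorithm 1 satisfies*

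$$\mathbb E\big[V^{\pi^{\mathrm E}}-V^{\bar\pi}\big]\le\Delta:=\underbrace{2L\bar u}_{\text{compounding}}+\underbrace{5H\sqrt{S\bar e/n}}_{\text{estimation}}+\underbrace{H\sqrt{\bar u\bar e\log A/(2K)}}_{\text{optimization}},$$

$$\mathbb E\,\mathrm{Gap}(\bar\pi)\le\Delta+2H\sqrt{SA/n}.$$

The proof is in Appendix A.5. Unlike (1), the bound involves neither $C$ nor soft-optimality. Its optimization term is

$$\widetilde O\Big(\min\Big\{\sqrt{SH^3/(KN)},\ SH^2/(N\sqrt K)\Big\}\Big),$$

compared with $\sqrt{SAH^4/(KN)}$ in (1). Appendix A.7 gives the details of this comparison. Choosing $L$ according to the budget yields our main result.

**Theorem 3.** *Let $S\ge6$ and $N\ge2$. Below, infima range over $B$-bit learners. Suprema range over MDPs with soft-optimal experts, or over MDPs with arbitrary Markov experts; both choices give the same rates.*

*(a) For every $B\ge0$,*

$$\inf\,\sup\ \mathbb E\,\mathrm{Gap}(\bar\pi)=\widetilde\Theta\Big(\min\Big\{H,\ H\sqrt{\frac{SA}N}+\frac{SH\cdot H_B}{N}\Big\}\Big).$$

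*(b) If $H_B\ge C_0$ and $H_B\ge\min\{\sqrt H,\sqrt{N/S}\}$, then*

$$\inf\,\sup\ \mathbb E\big[V^{\pi^{\mathrm E}}-V^{\bar\pi}\big]=\widetilde\Theta\Big(\min\Big\{H,\ \frac{SH\cdot H_B}{N}\Big\}\Big).$$

Demonstrations and fine-tuning are thus interchangeable in the compounding term. Up to logarithms, bringing that term down to a nontrivial level $\varepsilon$ takes

$$N\,(S+B)\approx S^2H^2/\varepsilon .$$

Two cases are worth recording, each in the range where the target rate is well below $H$.

- The limiting rate $H\sqrt{SA/N}$ of CoPT-AIL takes $S+B\approx S+SH\sqrt{S/(AN)}$. No fine-tuning is needed once $N\ge SH^2/A$.
- The rate $SH^{3/2}/N$ of Mimic-MD (Rajaraman et al., 2020) takes $B\approx S\sqrt H$.

By Proposition 2(b), a learner without pretraining needs $\Omega(SH)$ bits in both cases.

## 5 Related Work

**Adversarial Imitation Learning.** Existing theory mainly measures demonstrations and interactions (Shani et al., 2022; Li et al., 2026), with recent fast rates for regularized criteria (Schlaginhaufen and Kamgarpour, 2026; Zhou et al., 2026). Xu et al. (2020) and Chen et al. (2020) study how a discriminator class fixed in advance affects generalization. Viano et al. (2026) study the representational requirements of value-based imitation. We let the demonstrations determine the reward class and ask how small it can be.

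The closest statistical results are those of Rajaraman et al. (2020, 2021). For deterministic experts and known dynamics they obtain the rate $SH^{3/2}/N$, with no restriction on how the policy is produced. Freezing the policy on demonstrated states and estimating the remainder by replay are their ideas, developed further by Swamy et al. (2022). Our hard instance extends their four-state MDP, in which a rare state feeds two absorbing states. The checkpoints, the decoys that hide the expert's preference, and the dependence on $B$ are new here.

Two of our lemmas adapt familiar arguments. Lemma 1 uses the martingale decomposition from marginalized importance sampling (Xie et al., 2019), with no lower bound on visitation probabilities. Lemma 2 refines the usual dual-averaging analysis for entropy-regularized MDPs (see Neu et al., 2017).

**Reward Pretraining.** Watson et al. (2023), Li et al. (2025) and Xu et al. (2026) derive rewards from cloned log-likelihoods. We take from Xu et al. (2026) the initial reward and the pairing of a no-regret policy with a best-responding discriminator. Wang et al. (2019), Brantley et al. (2020) and Ciosek (2022) run RL on rewards fixed offline. The last two prove guarantees under additional structure, such as recoverability or mixing. Theorem 1 shows that a frozen reward cannot improve on BC without some such structure.

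## 6 Conclusion

Fine-tuning $B$ bits of a pretrained reward shortens the horizon over which errors compound from $H$ to $SH/(S+B)$, and no pretraining method does better. The cloned log-likelihood with a state bonus at evenly spaced checkpoints achieves this trade-off.

Three questions are not settled here. For the expected gap under the true reward, our bounds match only in the range of Theorem 3(b). Our lower bound covers Markov rewards, and we do not know whether history-dependent rewards can evade it. Finally, we assume exact access to the dynamics during fine-tuning, so we do not bound the number of sampled episodes.

## A Omitted Proofs

### A.1 Proof of Theorem 1

We bound the gap on average over a random instance. Take $C_0=19\cdot384$ and set

$$G=\lfloor S/6\rfloor,\quad M=\max\{1,\lceil32B/G\rceil\},\quad \ell=\Big\lfloor\frac{H/M-1}2\Big\rfloor,\quad p=\min\Big\{\frac G{16N},\frac1{4\ell}\Big\}.$$

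Since $G\ge S/12$, we have $M\le384H/H_B$. Hence $H/M\ge19$, and

$$\ell\ge9,\qquad M\ell\ge H/3,\qquad \ell\ge H_B/1152. \tag{2}$$

**Construction.** Divide the first $M(2\ell+1)$ steps into $M$ windows, each with local times $1,\dots,2\ell+1$. Form $G$ groups of six states. Each group has a hub, two gates $x_0,x_1$, two tracks $c_0,c_1$, and a pit.

Each window starts at a uniformly random hub, independently of the past. At each local time $i\le\ell$, a hub moves to each of its two gates with probability $p$ and otherwise stays, regardless of the action. Transitions not specified here or below are self-loops.

A *block* $\beta$ is a pair consisting of a window and a group. A *slot* $\sigma=(\beta,i)$, for $i\in[\ell]$, consists of the two gates of that block at local time $i+1$. Draw a bit $z_\beta$ for each block and bits $(b_\sigma,v_\sigma,w_\sigma)$ for each slot, all independent and uniform. Split the actions into classes $\mathcal A_0,\mathcal A_1$ of sizes $\lceil A/2\rceil,\lfloor A/2\rfloor$. Dropping subscripts, a slot behaves as follows.

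- The gate $x_b$ is the *fork*. Actions in $\mathcal A_\alpha$ lead to $c_{\alpha\oplus v}$.
- The gate $x_{1-b}$ is the *decoy*. Actions in $\mathcal A_w$ lead to $c_{1-z}$, and the others lead to the pit.

During the last $\ell$ steps of the window, $r^\star$ equals $1$ on $c_z$ and $1/2$ on $c_{1-z}$. It is zero everywhere else.

At each gate, one class earns exactly $\ell/2$ more than the other. Call it the *right* class. It is $\mathcal A_{v\oplus z}$ at the fork and $\mathcal A_w$ at the decoy.

Every policy visits each gate of slot $(\beta,i)$ with probability $p(1-2p)^{i-1}/G\in[p/(2G),p/G]$. If $V^\circ$ denotes the optimal value, then every Markov policy satisfies

$$V^\circ-V^\pi=\frac\ell2\sum_{\text{slots}}\ \sum_{\text{gates }x}\mathbb P(\text{visit }x)\ \pi(\text{wrong class}\mid x). \tag{3}$$

**The expert.** Away from the gates all actions are equivalent, so the soft-optimal expert is uniform there. The two tracks and the pit therefore have the same entropy-to-go. At a gate, the soft Q-values of the two classes differ by exactly $\ell/2$, and the expert picks the wrong class with probability at most $2e^{-\ell/2}$. By (3) and $\ell\ge9$,

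$$V^\circ-V^{\pi^{\mathrm E}}\le2M\ell^2p\,e^{-\ell/2}\le M\ell^2p/32. \tag{4}$$

**What the demonstrations reveal.** Call a block *clean* if no demonstration picks a wrong class in it. Call a slot *hidden* if its block is clean and no demonstration visits either of its gates.

A slot is visited with probability at most $2Np/G\le1/8$. A block fails to be clean with probability at most $(2N\ell p/G)\cdot2e^{-\ell/2}\le(\ell/4)e^{-\ell/2}\le1/8$. Hence

$$\mathbb E[\text{number of hidden slots}]\ge\tfrac34MG\ell. \tag{5}$$

Define the *appearance* of a slot as the following triple: the index of the gate whose right class leads to $c_0$, the right class of that gate, and the right class of the other gate. It equals $(b,v,w)$ if $z=0$ and $(1-b,w,1-v)$ if $z=1$. Both maps are bijections, so the appearances are uniform and independent of the bits $z$.

Now condition on $\mathcal D$ and on which blocks are clean. The likelihood is a product with one factor per block, so the blocks remain independent. For a clean block, each observed gate transition $(x,a,s')$ contributes

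$$\frac{\mathbb 1\{a\in\mathcal A_\alpha\}\ \mathbb 1\{s'\text{ is the destination of }\mathcal A_\alpha\}}{|\mathcal A_\alpha|+|\mathcal A_{1-\alpha}|e^{-\ell/2}},$$

where $\mathcal A_\alpha$ is the right class at $x$. This factor depends only on the appearance of the visited slot.

Thus, in a clean block, $z$ and the appearances of the hidden slots are still independent and uniform. By the bijections, the same is true of $z$ and the triples $(b,v,w)$ of the hidden slots.

Let $\mathcal G$ be generated by $\mathcal D$, the set of clean blocks, the pretraining randomness, and the triples $(b,v,w)$ of all hidden slots. We have shown that, given $\mathcal G$, the signs $\epsilon_\beta=(-1)^{z_\beta}$ of the clean blocks are independent and uniform. The learner's list is $\mathcal G$-measurable.

**What RL does at a fork.** Fix an objective $o$. Transitions out of the tracks involve none of the random bits. Backward induction within a window therefore gives

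$$W_h(c_\alpha)=Y_h(c_\alpha)+Z,\qquad \alpha\in\{0,1\}.$$

Here $Y$ is determined by $o$ alone, and $Z$ is the expected value of $W$ just after the window, which is the same for both tracks.

Every action at a fork leads to a track, so $Z$ does not affect the set of maximizers there. Hence the probability $q_\sigma(o)$ that $\pi[o]$ moves from the fork of $\sigma$ to $c_0$ depends only on $(o,b_\sigma,v_\sigma)$. For a hidden slot and a listed objective, it is $\mathcal G$-measurable.

The probability of choosing the wrong class at this fork is $\frac12-\epsilon_\beta\big(q_\sigma(o)-\frac12\big)$. Let $\xi_\beta(o)$ be the sum of $q_\sigma(o)-\frac12$ over the hidden slots of $\beta$, so that $|\xi_\beta(o)|\le\ell/2$. Keeping only the hidden forks in (3) gives

$$V^\circ-V^{\pi[o]}\ge\frac{\ell p}{4G}\Big(\frac{\text{number of hidden slots}}2-\sum_{\beta\text{ clean}}\epsilon_\beta\xi_\beta(o)\Big). \tag{6}$$

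**Conclusion.** Apply Lemma 3(b) given $\mathcal G$, and use $B\le MG/32$:

$$\mathbb E\max_o\sum_{\beta\text{ clean}}\epsilon_\beta\xi_\beta(o)\le\frac\ell2\sqrt{2MGB\log2}\le\frac{MG\ell}8. \tag{7}$$

A mixture is no better than its best component, however it is chosen. So (5)–(7) give $\mathbb E[V^\circ-V^{\bar\pi}]\ge M\ell^2p/16$. Subtracting (4) and using (2),

$$\mathbb E\big[V^{\pi^{\mathrm E}}-V^{\bar\pi}\big]\ge\frac{M\ell^2p}{32}\ge\frac H{96}\min\Big\{\frac{G\ell}{16N},\frac14\Big\}\gtrsim\min\Big\{\frac{SH\cdot H_B}N,H\Big\}.$$

Some instance attains at least this average.

For a deterministic optimal expert, play the first action of the right class at gates and a fixed action elsewhere. Every block is then clean, the likelihood again depends only on appearances, and the same argument applies. ∎

### A.2 Proof of Proposition 1

Only (7) needs to be replaced. A state feature adds the same amount to all actions at a state. Hence, at the step following a slot $\sigma$, the difference $\delta_\sigma(\theta)=Y_{h+1}(c_0)-Y_{h+1}(c_1)$ is affine in $\theta$. Moreover, $q_\sigma$ depends on $\theta$ only through $\delta_\sigma$.

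Adding the optimality inequalities for two values $\delta,\delta'$ gives $(\delta'-\delta)(q'-q)\ge0$. So $q_\sigma$ is nondecreasing in $\delta_\sigma$. Each set $\{\theta:q_\sigma(\theta)>t\}$ is therefore empty, all of $\mathbb R^J$, or of the form $\{\psi>0\}$ or $\{\psi\ge0\}$ with $\psi$ affine.

No $J+1$ such sets realize all membership patterns. This is clear if one of them is empty or full. Otherwise, some nontrivial combination $\sum_i\lambda_i\psi_i$ is constant. The two complementary patterns given by the signs of $\lambda$ would force this constant to be both $\ge0$ and $\le0$, with one inequality strict.

Thus, for each $i\in[\ell]$, the vectors $(q_{(\beta,i)}(\theta))_\beta$, indexed by hidden slots, form a class of pseudo-dimension at most $J$. Applying Lemma 3(c) for each $i$ bounds the left side of (7) by $C_1\ell\sqrt{JMG}$. This is at most $MG\ell/8$ if we take $M=\max\{1,\lceil64C_1^2J/G\rceil\}$. The rest of the proof changes only in its constants. ∎

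### A.3 Proof of Proposition 2

Let every state be drawn uniformly, independently of the past. Form $\lfloor A/2\rfloor$ disjoint action pairs $(a^+,a^-)$. Let $j$ index the triples consisting of a step, a state and a pair. There are $I\ge SHA/3$ indices.

Draw independent uniform signs $\epsilon_j$ and fix $\lambda\in(0,1/2]$. Set $r_h^\star(s,a^\pm)=\frac12\pm\lambda\epsilon_j$, and give any unpaired action reward $\frac12$. The soft-optimal expert plays $a^\pm$ with probability $e^{\pm\lambda\epsilon_j}/Z$, where $Z\in[A,A\cosh\lambda]$ does not depend on the signs. Put $\gamma=2\sinh(\lambda)/Z\in[\lambda/A,3\lambda/A]$.

For a policy or mixture $\pi$, let $v_j=S\big(d^\pi_h(s,a^+)-d^\pi_h(s,a^-)\big)$. The expert has $v_j=\gamma\epsilon_j$.

*(a)* We have

$$\mathrm{Gap}(\pi)\ge\frac1{2S}\sum_j|v_j-\gamma\epsilon_j|\ge\frac\gamma{2S}\,\big|\{j:\epsilon_jv_j\le0\}\big|.$$

Take $\lambda=\frac14\min\{1,\sqrt{SA/N}\}$. Flipping one sign changes the law of $\mathcal D$ by KL divergence $2N\lambda\gamma/S\le3/8$. By Pinsker's inequality, the total variation distance is at most $1/2$. So $\mathbb P(\epsilon_jv_j\le0)\ge1/4$ for every learner and every $j$. Therefore $\mathbb E\,\mathrm{Gap}(\bar\pi)\ge\gamma I/(8S)\ge\lambda H/24$.

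*(b)* Take $\lambda=1/2$. Then

$$V^{\pi^{\mathrm E}}-V^\pi=\frac1{2S}\Big(I\gamma-\sum_j\epsilon_jv_j\Big),\qquad I\gamma\ge SH/6 .$$

Neither the list nor the dynamics depends on the signs, so the policies $\pi[o]$ do not either. Each has $\sum_jv_j^2\le SH$. Lemma 3(b) gives

$$\mathbb E\max_o\sum_j\epsilon_jv_j\le\sqrt{2SHB\log2}\le SH/12 .$$

The expected gap is therefore at least $H/24$. ∎

### A.4 Proof of Proposition 3

Write $d^\pi_h-d_h^{\pi'}=(\mu^\pi_h-\mu_h^{\pi'})\pi_h+\mu_h^{\pi'}(\pi_h-\pi'_h)$. The policies agree on $F$, so

$$\mathrm{TV}(d^\pi_h,d^{\pi'}_h)\le\mathrm{TV}(\mu^\pi_h,\mu^{\pi'}_h)+\sum_{s:(h,s)\notin F}\mu^{\pi'}_h(s).$$

By data processing, $\mathrm{TV}(\mu^\pi_{h+1},\mu^{\pi'}_{h+1})\le\mathrm{TV}(d^\pi_h,d^{\pi'}_h)$.

Iterate these inequalities back to the last $t\le h$ in $\{1\}\cup T$, and sum over $h$. Each resulting term appears at most $L$ times. The state distributions agree at $t=1$, which gives the claim. ∎

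### A.5 Proof of Theorem 2

**The comparator.** Let $\tilde\pi$ equal $\pi^{\mathrm{BC}}$ at the pairs $(h,s)\in F$ with $n^1_h(s)\ge8$, and equal $\pi^{\mathrm E}$ elsewhere. Write $\tilde\mu,\tilde d$ for its occupancies and $\mu,d$ for the expert's.

Let $\mathcal E$ be the event that every pair in $F$ has $n^1_h(s)\ge8$. On $\mathcal E$ we have $\tilde\pi\in\Pi_F$. For a pair with $\mu_h(s)=p$, independence of $\mathcal D_0$ and $\mathcal D_1$ gives

$$\mathbb P(n^0\ge\tau,\ n^1\le7)\le\mathbb E\big[(3/2)^{n^0-\tau}\big]\,\mathbb E\big[2^{7-n^1}\big]=128\,(2/3)^\tau(1-p^2/4)^n\le\frac1{Hn}.$$

Hence $\mathbb P(\mathcal E^c)\le S/n$.

Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathbb E\,V^{\tilde\pi}=V^{\pi^{\mathrm E}},\qquad \mathbb E\,\mathrm{Gap}(\tilde\pi)\le\frac12\sum_{h,s,a}\sqrt{16\,d_h(s,a)/n}\le2H\sqrt{SA/n}. \tag{8}$$

Let $u=u(\tilde\pi)$, and let $e\le\min\{1,u\}$ be the probability that $\tilde\pi$ ever visits a pair outside $F$. By the unbiasedness in Lemma 1 and by Lemma 3(a),

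$$\mathbb E\,u=\sum_{h,s}\mu_h(s)\,\mathbb P(n_h^0(s)<\tau)\le\sum_{h,s}\mu_h(s)\,\mathbb E\frac\tau{n^0_h(s)+1}\le\bar u,\qquad \mathbb E\,e\le\bar e. \tag{9}$$

**The targets.** Write $\mu_t(s,1)$ and $\tilde\mu_t(s,1)$ for the probabilities of $\{s_t=s,f_t=1\}$ under $\pi^{\mathrm E}$ and $\tilde\pi$. The probability of $\{s_t=s,f_t=0\}$ is the same for all policies in $\Pi_F$. So on $\mathcal E$,

$$y_t(s)-\tilde\mu_t(s)=\hat\nu_t(s)-\tilde\mu_t(s,1).$$

Given $\mathcal D_0$, both terms on the right have mean $\mu_t(s,1)$. The first has variance at most $\mu_t(s,1)/n$. The second has variance at most $16\mu_t(s,1)/n$, by Lemma 1. The calculation in (9) also gives $\mathbb E\sum_s\mu_t(s,1)\le\bar e$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\big[\mathbb 1_{\mathcal E}\|y_t-\tilde\mu_t\|_1\big]\le5\,\mathbb E\sum_s\sqrt{\mu_t(s,1)/n}\le5\sqrt{S\bar e/n}. \tag{10}$$

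**Fine-tuning.** By the definition of $g^k_t$,

$$\mathrm{TV}(\tilde\mu_t,\mu_t^{\pi^k})\le\sum_s\big(\tilde\mu_t(s)-y_t(s)\big)_++\langle y_t-\mu_t^{\pi^k},g_t^k\rangle\le\|y_t-\tilde\mu_t\|_1+\langle\tilde\mu_t-\mu_t^{\pi^k},g_t^k\rangle .$$

Let $X=\frac1K\sum_k\sum_h\mathrm{TV}(\tilde d_h,d_h^{\pi^k})$. On $\mathcal E$ we have $R(\tilde\pi)\le u\log A$, because $\pi^{\mathrm{BC}}$ is uniform off $F$. Apply Proposition 3 and Lemma 2 with $\pi'=\tilde\pi$. On $\mathcal E$, this gives

$$X\le Lu+L\sum_{t\in T}\|y_t-\tilde\mu_t\|_1+L\Big(\frac{u\log A}{\eta K}+\frac{\eta m^2e}8\Big).$$

If $m=0$, only the first term is present. Off $\mathcal E$ we use $X\le H$, which contributes at most $HS/n\le L\bar u$ to the expectation. Combining (9), (10), the choice of $\eta$, and $mL\le H$ gives $\mathbb E X\le\Delta$.

Finally, $V^{\tilde\pi}-V^{\bar\pi}\le X$ and $\mathrm{Gap}(\bar\pi)\le\mathrm{Gap}(\tilde\pi)+X$. Both claims now follow from (8). ∎

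### A.6 Proof of Theorem 3

**Lower bounds.** Part (b) is Theorem 1. For part (a) with $H_B\ge C_0$, take the larger of the bounds in Theorem 1 and Proposition 2(a). If $H_B<C_0$, then

$$\min\{H,SH\cdot H_B/N\}\le C_0H\min\{1,\sqrt{SA/N}\},$$

so Proposition 2(a) alone suffices.

**Upper bounds.** Set

$$\kappa=\max\{1,\log_2\lceil H^2\log A\rceil\},\quad M=1+\Big\lfloor\frac B{S\kappa}\Big\rfloor,\quad L=\Big\lceil\frac HM\Big\rceil,\quad K=\big\lceil(H/L)^2\log A\big\rceil .$$

Then $m\le M-1$ and $\log_2K\le\kappa$, so Algorithm 1 uses at most $B$ bits. Also $M\ge(S+B)/(2S\kappa)$, so $L\le1+2\kappa H_B$. Since $\bar e\le\bar u$, the optimization term of Theorem 2 is at most $L\bar u$. Therefore

$$\Delta\le3(1+2\kappa H_B)\frac{SH\tau}n+5\,\frac{SH}n\min\Big\{\sqrt{n/S},\ \sqrt{H\tau}\Big\}.$$

Under the conditions of (b), this is $\widetilde O(SH\cdot H_B/N)$.

For (a), suppose $S\le n$. Then both $SH\tau/n$ and the last term are $\widetilde O(H\sqrt{S/N})$, and the claim follows from Theorem 2. If $S>n$, the claimed rate is of order $H$. In all cases both gaps are at most $H$. ∎

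### A.7 Bound Comparison

With $L=1$ and $N\ge SA$, Theorem 2 gives

$$\mathbb E\,\mathrm{Gap}(\bar\pi)=\widetilde O\bigg(H\sqrt{\frac{SA}N}+\sqrt{\frac{SH^3}{KN}}\cdot\min\Big\{1,\sqrt{\frac{SH}N}\Big\}\bigg).$$

The second term falls to the level of the first after $\widetilde O(1+\min\{H/A,\ SH^2/(AN)\})$ iterations. The bound (1) needs at least order $H^2$ iterations. An iteration of either method makes one backward and one forward pass through the dynamics. Our backward pass solves the soft Bellman equation, whereas that of CoPT-AIL evaluates the current policy.

The bound (1) holds with high probability. Our bound on the uniform gap can be converted to this form by the standard median trick. Run Algorithm 1 on $O(\log(1/\delta))$ disjoint parts of $\mathcal D$, and let $\varepsilon$ be the expected bound for one part. By the Markov and Hoeffding inequalities, with probability at least $1-\delta$ more than half of the outputs have uniform gap at most $3\varepsilon$.

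In the computable distance $\sum_h\mathrm{TV}(d_h^\pi,d_h^{\pi'})$, select the output that is the center of the smallest ball containing more than half of the outputs. That ball has radius at most $6\varepsilon$ and contains an output with gap at most $3\varepsilon$. The selected policy therefore has gap at most $9\varepsilon$. The selection costs $O(\log\log(1/\delta))$ extra bits.

## B Useful Lemmas

Given $\mathcal D_0$, the extended state $x=(s,f)$ evolves under a fixed transition kernel. In the first lemma, all occupancies are taken over extended states, and $\tilde\pi$ is the comparator of Appendix A.5.

**Lemma 1 (Horizon-free variance).** *Condition on $\mathcal D_0$. For every $h$ and every fixed function $\varphi(x,a)$,*

$$\mathbb E\langle\tilde d_h-d_h,\varphi\rangle=0,\qquad \mathbb E\langle\tilde d_h-d_h,\varphi\rangle^2\le\frac{16}n\langle d_h,\varphi^2\rangle .$$

*Proof.* We use induction on $h$. Suppose the claim holds at step $h$ for functions of $x$ alone. This is true at $h=1$, where $\tilde\mu_1=\mu_1$.

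Let $\bar\varphi(x)$ and $v(x)$ be the mean and variance of $\varphi(x,a)$ under $a\sim\pi^{\mathrm E}_h(\cdot|s)$. Then

$$\langle\tilde d_h-d_h,\varphi\rangle=\langle\tilde\mu_h-\mu_h,\bar\varphi\rangle+\zeta,\qquad \zeta=\sum_s\Big\langle\tilde\pi_h(\cdot|s)-\pi^{\mathrm E}_h(\cdot|s),\ \sum_{f=0}^1\tilde\mu_h(s,f)\,\varphi(s,f,\cdot)\Big\rangle .$$

Let $\mathcal F_h$ be generated by the states of $\mathcal D_1$ through step $h$ and its actions through step $h-1$. Both $\tilde\mu_h$ and $n^1_h$ are $\mathcal F_h$-measurable. Given $\mathcal F_h$, the demonstrated actions at step $h$ are independent draws from the expert. Thus $\mathbb E[\zeta\mid\mathcal F_h]=0$. Using $\mathrm{Var}(Y_0+Y_1)\le2\,\mathrm{Var}\,Y_0+2\,\mathrm{Var}\,Y_1$ for the two flag values,

$$\mathbb E[\zeta^2\mid\mathcal F_h]\le\sum_{x=(s,f)}\frac{2\cdot\mathbb 1\{n^1_h(s)\ge8\}}{n^1_h(s)}\,\tilde\mu_h(x)^2\,v(x).$$

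Now use $\tilde\mu_h^2\le2\mu_h^2+2(\tilde\mu_h-\mu_h)^2$. The expected coefficient of $v(x)$ is at most

$$8\mu_h(x)^2\,\mathbb E\frac1{n^1_h(s)+1}+\frac12\,\mathbb E\big(\tilde\mu_h(x)-\mu_h(x)\big)^2\le\frac{8\mu_h(x)}n+\frac{8\mu_h(x)}n .$$

The first term is bounded by Lemma 3(a) and $\mu_h(x)\le\mu_h(s)$. The second is bounded by the induction hypothesis, applied to the indicator of $x$.

The two parts of the decomposition have mean zero and are uncorrelated. Hence

$$\mathbb E\langle\tilde d_h-d_h,\varphi\rangle^2\le\frac{16}n\langle\mu_h,\bar\varphi^2+v\rangle=\frac{16}n\langle d_h,\varphi^2\rangle .$$

Finally, let $\psi$ be a function of the next extended state. Then $\langle\tilde\mu_{h+1}-\mu_{h+1},\psi\rangle=\langle\tilde d_h-d_h,P_h\psi\rangle$, and Jensen's inequality gives $\langle d_h,(P_h\psi)^2\rangle\le\langle\mu_{h+1},\psi^2\rangle$. This proves the hypothesis at step $h+1$. ∎

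**Lemma 2 (Regret with a frozen set).** *All policies in $\Pi_F$ have the same probability $e$ of ever visiting a pair outside $F$. For every $\pi'\in\Pi_F$, the iterates of Algorithm 1 satisfy*

$$\sum_{k=1}^K\langle\mu^{\pi'}-\mu^{\pi^k},g^k\rangle\le\frac{R(\pi')}\eta+\frac{\eta Km^2e}8 .$$

*Proof.* A trajectory that stays in $F$ has the same probability under every policy in $\Pi_F$. This proves the first claim.

It follows that, for two such policies, both the total variation and the KL divergence between their trajectory laws equal $e$ times the corresponding quantity conditioned on leaving $F$. Pinsker's inequality for the conditional laws gives

$$\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi''})\le\sqrt{e\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi''})/2}\qquad\text{for all }\pi,\pi''\in\Pi_F. \tag{11}$$

Let $\Psi(\theta)=\max_{\pi\in\Pi_F}U_\theta(\pi)$, and let $Q,W$ be the associated value functions. Off $F$, we have $\pi_\theta\propto\pi^{\mathrm{BC}}\exp Q$ and $W=\log\sum_a\pi^{\mathrm{BC}}\exp Q$. So for every action distribution $p$,

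$$W_h(s)-\langle p,Q_h(s,\cdot)\rangle+\mathrm{KL}\big(p\,\|\,\pi_h^{\mathrm{BC}}(\cdot|s)\big)=\mathrm{KL}\big(p\,\|\,\pi_{\theta,h}(\cdot|s)\big).$$

On $F$, both sides vanish at $p=\pi_h^{\mathrm{BC}}(\cdot|s)$. Taking expectations under $\pi\in\Pi_F$ and telescoping over $h$ gives

$$\Psi(\theta)-U_\theta(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_\theta}). \tag{12}$$

Set $\pi^{K+1}=\pi_{\theta^{K+1}}$ and $D_k=\mathrm{KL}(\mathbb P^{\pi^{k+1}}\|\mathbb P^{\pi^k})$. The sum of $g^k$ along a trajectory lies in $[0,m]$. By (12) and (11),

$$\begin{aligned}\Psi(\theta^{k+1})-\Psi(\theta^k)-\eta\langle\mu^{\pi^k},g^k\rangle&=\eta\langle\mu^{\pi^{k+1}}-\mu^{\pi^k},g^k\rangle-D_k\\&\le\eta m\sqrt{eD_k/2}-D_k\le\frac{\eta^2m^2e}8 .\end{aligned}$$

Sum over $k$. The claim follows from $\Psi(0)=0$ and $\Psi(\theta^{K+1})\ge\eta\sum_k\langle\mu^{\pi'},g^k\rangle-R(\pi')$. ∎

**Lemma 3 (Standard facts).** *Let $\epsilon_1,\dots,\epsilon_I$ be independent uniform signs.*

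*(a) If $X\sim\mathrm{Bin}(n,p)$ with $p>0$, then $\mathbb E\frac1{X+1}=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1{np}$.*

*(b) (Massart, 2000.) For finite $\mathcal V\subset\mathbb R^I$,*

$$\mathbb E\max_{v\in\mathcal V}\sum_i\epsilon_iv_i\le\max_{v\in\mathcal V}\|v\|_2\sqrt{2\log|\mathcal V|}.$$

*(c) (Dudley, 1967, with the covering bound of Haussler, 1995.) There is an absolute constant $C_1$ such that every $\mathcal V\subset[0,1]^I$ of pseudo-dimension at most $J$ satisfies*

$$\mathbb E\sup_{v\in\mathcal V}\sum_i\epsilon_iv_i\le C_1\sqrt{JI}.$$
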